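# On the Aggregation of Training Datasets: A Square-Root Law for Gibbs Algorithms and Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effect of dataset aggregation on the expected test error of the Gibbs algorithm (GA) and of empirical risk minimization (ERM) is studied for bounded losses. Suppose that the regularization factor scales as the inverse square root of the dataset size $n$. Then, for every reference measure, doubling the dataset lowers the test error by at least a multiple of a Jeffreys divergence, minus a term of order mutual information over $n$. Rescaling the factor by any other ratio destroys this property. For ERM over $M$ models, doubling the dataset raises the test error by at most $O(\log M/n)$, which is the square of the minimax excess risk, and this order is optimal. For binary sources with different label noise, one scalar orders all weighted aggregations. In particular, a noisy dataset should be aggregated to a clean one of the same size when its flip probability is below $1-1/\sqrt2$, and not when it is above, up to the same second-order term. The aggregation of small datasets is shown to behave differently.

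## I. Introduction

The Gibbs algorithm (GA) draws a model from the measure that solves empirical risk minimization (ERM) with relative entropy regularization (ERM-RER). Perlaza, Esnaola, Bisson and Poor [1] consider a GA trained on one dataset. They ask whether a second dataset, possibly from a more impaired source, should be aggregated to the first. They obtain exact identities for the empirical risks on the given datasets, one of which involves the Jeffreys divergence. Later work shows how to build the aggregated GA from its constituents [2]. These results do not tell which GA has the smaller error on unseen data.

The question is difficult even when both datasets come from the same source. Viering, Mey and Loog [3] asked which learners improve with more data. They showed in [4] that ERM can deteriorate at arbitrarily large sample sizes, and asked whether regularization can make it more monotone. Monotone learners have since been obtained by changing the algorithm [5], [6], and in special models such as optimally tuned ridge regression [7]. Sources with different label noise have been compared through upper bounds on the risk [8], but an ordering of upper bounds does not order the risks. For unmodified ERM over $M$ models, the only general guarantee appears to be the one implied by the excess risk bound: additional data costs at most $O(\sqrt{\log M/n})$.

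This paper compares the risks themselves. For two datasets of size $n$, the main results are as follows.

1. Under *square-root regularization*, aggregation raises the expected test error of a GA by at most $O(I/n)$, where $I$ is the mutual information between data and model (Theorem 1). This is the square of the generalization bound in [9]. Other scalings, including the proportional regularization of [1], can lose order $n^{-1/2}$ with only two models (Theorem 5).
2. Every ERM rule loses at most $O(\log M/n)$, or $O(d\log(en/d)/n)$ for VC dimension $d$ (Theorem 2). No realizability, margin or convexity condition is needed. The first bound is optimal (Theorem 6).
3. Under label noise, weighted aggregations are ordered, up to a second-order term, by a scalar that does not depend on the models, the reference measure or the clean distribution (Theorem 3).

Theorems 4 and 7 treat the aggregation of much smaller datasets.

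The underlying observation is simple. After multiplication by $\sqrt n$, the empirical risk is $\sqrt n$ times the population risk plus a noise whose covariance does not depend on $n$. If the noise were Gaussian, additional data would only increase the weight of the population risk, which cannot hurt.

The error of this Gaussian picture is controlled by Lemma 1, which is a tool and is not claimed as a contribution. Gaussian comparisons for Gibbs measures and suprema appear in [11], [12], and sharp approximations over rectangles in [13], [14]. The splitting of smoothed logistic weights into a Fisher information term and a log-concavity term is used in that recent literature; see [15] and its references. Lemma 1 is proved in full in the form needed here. Passing from free energies to averages by convexity is classical; see [16] for a recent use.

## II. Problem Formulation

Let $\mathcal M$ be a measurable set of models, of cardinality $M\in[2,\infty]$. The loss $\ell(\theta,z)\in[0,1]$ of the model $\theta$ on the data point $z=(x,y)$ is jointly measurable. Data points are independent with law $P_Z$, except in Section IV-C. The population risk is $\mathsf L(\theta)=\mathbb E\,\ell(\theta,Z)$, and $\mathsf L_{\boldsymbol z}(\theta)$ is the average loss on a dataset $\boldsymbol z$.

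### A. Notation

Relative entropy is denoted by $D$, and the Jeffreys divergence by $J(P,P')=D(P\|P')+D(P'\|P)$. The letters $C$ and $c$ denote positive absolute constants. For a probability measure $Q$, a bounded function $g$ and $t>0$, let
$$\Lambda^Q_t(g)=t\log\int e^{g/t}\,\mathrm dQ=\max_P\Big(\int g\,\mathrm dP-tD(P\|Q)\Big).\tag{1}$$
The maximizer is the Gibbs measure proportional to $e^{g/t}Q$.

### B. Constituent and Aggregated Datasets

As in [1], the datasets $\boldsymbol Z_1$ and $\boldsymbol Z_2$ have sizes $n_1$ and $n_2$. Their aggregation $\boldsymbol Z_0$ has size $n_0=n_1+n_2$. The algorithm $\mathsf{GA}_i$ samples from the solution $P_i$ of the ERM-RER problem
$$\min_P\int\mathsf L_{\boldsymbol Z_i}\,\mathrm dP+\lambda_iD(P\|Q).\tag{2}$$
The reference measure $Q$ is a probability measure. This loses no generality, since for bounded losses the Gibbs measure exists only when $Q$ is finite.

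Let $\mathsf F_i$ be the expected optimal value of (2), and let
$$\bar P_i=\mathbb EP_i,\qquad \mathsf T_i=\int\mathsf L\,\mathrm d\bar P_i,\qquad I_i=\mathbb ED(P_i\|\bar P_i).$$
Thus $\mathsf T_i$ is the *expected test error*, and $I_i$ is the mutual information between the dataset and the model. An *ERM rule* is any measurable, possibly randomized, choice of an empirical risk minimizer. Its expected test errors are also denoted by $\mathsf T_i$.

**Definition 1 (Square-Root Regularization).** *The GAs use square-root regularization with parameter $\tau>0$ if $\lambda_i=\tau/\sqrt{n_i}$ for all $i$.*

## III. Sensitivity of the ERM-RER Problem to the Law of the Data

A *$B$-sum* is a random function $S=X_1+\dots+X_N$ on $\mathcal M$ whose terms are independent, centered, jointly measurable and bounded in absolute value by $B$. Two $B$-sums are *matched* if they have the same covariance function.

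**Lemma 1.** *Let $S$ and $S'$ be matched $B$-sums. For every probability measure $Q$, bounded measurable $a$ and $t>0$,*
$$\mathbb E\Lambda^Q_{t+120B}(a+S)\le\mathbb E\Lambda^Q_t(a+S').\tag{3}$$
*If $M<\infty$ and $G$ is centered Gaussian with the covariance of $S$, then for $t>60B$,*
$$\mathbb E\Lambda^Q_{t+60B}(a+S)\le\mathbb E\Lambda^Q_t(a+G)\le\mathbb E\Lambda^Q_{t-60B}(a+S).\tag{4}$$

*Proof:* For finitely supported $Q$, (3) follows from two applications of (4). For general $Q$, apply this case to the empirical measure of an independent sample from $Q$, and use the law of large numbers and bounded convergence.

It remains to prove (4). By scaling, let $t=1$ and $\delta=60B<1$. Assume without loss of generality that $Q$ has full support.

*Step 1: Expansion.* Let $\Phi(b)=\mathbb E\log\sum_je^{b_j+G'_j}$, where $G'$ is any centered Gaussian vector, and let $p(b)=\nabla\Phi(b)$. This is a positive probability vector. Each $p_j$ is a Gaussian convolution of a log-concave function, so it is log-concave by Prékopa's theorem [17]. Also, $\log p_j$ is $2$-Lipschitz in the maximum norm. Convexity and Jensen's inequality give
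$$\langle p(b),x\rangle\le\Phi(b+x)-\Phi(b)\le\log\sum_jp_j(b)e^{x_j}.\tag{5}$$

Fix $b$, write $p=p(b)$, and define
$$s_j(x)=\langle\nabla\log p_j(b),x\rangle,\qquad c_j(x)=s_j(x)-\log\frac{p_j(b+x)}{p_j},$$
$$u_j=p_j(e^{s_j}-1-s_j),\qquad d_j=p_je^{s_j}(1-e^{-c_j}).$$
The function $c_j$ is convex, nonnegative and zero at the origin. Hence $u_j,d_j\ge0$. Since $p_j(b+\cdot)=p_j(1+s_j)+u_j-d_j$ and $\sum_jp_js_j=0$, it follows that
$$\sum_jd_j=\sum_ju_j.\tag{6}$$
Integrating the gradient gives
$$\Phi(b+x)=\Phi(b)+\langle p,x\rangle+\tfrac12\sum_jp_jx_js_j(x)+\int_0^1\sum_jx_j(u_j-d_j)(rx)\,\mathrm dr.\tag{7}$$

*Step 2: Replacing one term.* Let $X$ be centered with $\|X\|_\infty\le B$, and let $Y$ be centered Gaussian with the same covariance. Then $|s_j(X)|\le2B$. Put
$$\sigma_j^2=\mathbb Es_j(X)^2\le1/900,\qquad\mathcal I=\sum_jp_j\sigma_j^2.$$
The first three terms in (7) have the same mean for $X$ and $Y$. By (6) and the bound $e^s-1-s\le s^2$ on $[-1,1]$, the remainder for $X$ has mean at most $\frac23B\mathcal I$ in absolute value.

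For the Gaussian remainder, let $W=rY$ and $s=s_j(W)$. Hölder's inequality gives
$$\mathbb E|Y_j|u_j(W)\le\tfrac12p_j\|Y_j\|_2\|s^2\|_4\|e^{|s|}\|_4\le2Br^2p_j\sigma_j^2.\tag{8}$$

To bound the term in $d_j$, let $\mathcal K$ be a closed convex set containing $0$. Put $\alpha=\mathbb P(W\notin\mathcal K)$ and $\alpha'=\mathbb P(3W\notin\mathcal K)$. Following Fernique's rotation argument [18], let $W'$ be an independent copy of $W$. If $W\notin\mathcal K$ and $\pm W'\in\mathcal K/3$, then both $(W\pm W')/\sqrt2$ lie outside $\mathcal K/3$, because $\sqrt2+1<3$. These two vectors are independent copies of $W$, so $\alpha(1-2\alpha')\le\alpha'^2$. Together with $\alpha\le\alpha'$, this gives $\alpha\le3\alpha'^2$.

By Hölder's inequality,
$$\mathbb E\big[|Y_j|e^s\mathbf 1_{W\notin\mathcal K}\big]\le105^{1/8}Be^{4\sigma_j^2}\alpha^{3/4},\qquad\alpha'^{3/2}\le e^{9\sigma_j^2}\,\mathbb E\big[e^{3s}\mathbf 1_{3W\notin\mathcal K}\big].$$
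Take $\mathcal K=\{c_j\le v\}$ and integrate against $e^{-v}\mathrm dv$ on $(0,\infty)$. This yields
$$\mathbb E|Y_j|d_j(W)\le5B\,\mathbb Ed_j(3W).$$
By (6), $\sum_j\mathbb Ed_j(3W)=\sum_jp_j(e^{9r^2\sigma_j^2/2}-1)\le5r^2\mathcal I$. With (8), the Gaussian remainder is at most $9B\mathcal I$. Therefore
$$|\mathbb E\Phi(b+X)-\mathbb E\Phi(b+Y)|\le10B\mathcal I.$$

Now let $h^2(p,q)=\sum_j(\sqrt{p_j}-\sqrt{q_j})^2$, and let $q$ be any fixed probability vector. With $s_j$, $c_j$ and $d_j$ evaluated at $X$, the identity $\mathbb Es_j=0$ gives
$$\begin{aligned}\mathbb E\sum_j\Big(\sqrt{p_j(b+X)}-\sqrt{q_j}\Big)\sqrt{p_j}\,s_j&=\mathbb E\sum_jp_js_j\big(e^{(s_j-c_j)/2}-1\big)\\&\ge\tfrac12e^{-B}\mathcal I-2Be^B\,\mathbb E\sum_jd_j\ \ge\ 0.45\,\mathcal I.\end{aligned}$$
The Cauchy–Schwarz inequality then gives $\mathcal I\le6\,\mathbb Eh^2(p(b+X),q)$. Hence
$$|\mathbb E\Phi(b+X)-\mathbb E\Phi(b+Y)|\le\delta\,\mathbb Eh^2(p(b+X),q).\tag{9}$$

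*Step 3: Replacing all terms.* Write $G=Y_1+\dots+Y_N$, with independent Gaussian $Y_k$ having the covariances of the $X_k$. Let $\Phi_k$ be the function $\Phi$ with $G'=\sum_{l>k}Y_l$. Given $b$ and a positive probability vector $q$, put $p'=\nabla\Phi_k(b+X_k)$. By (5), (9) and $D\ge h^2$,
$$\mathbb E\Phi_k\big(b+X_k+\delta\log(p'/q)\big)\ge\Phi_{k-1}(b).\tag{10}$$
Next let $A=\sum_j\sqrt{p'_jq_j}$ and $q'=\sqrt{p'q}/A$. Jensen's inequality gives $\log\sum_jp'_j(q_j/q'_j)^\delta\le2\delta\log A\le-\delta h^2(p',q)$. Hence, by (5) and (9),
$$\mathbb E\Phi_k\big(b+X_k-\delta\log(q'/q)\big)\le\Phi_{k-1}(b).\tag{11}$$

Start from $b=a+\log Q$ and $q=Q$, so that $\Phi_0(b)=\mathbb E\Lambda^Q_1(a+G)$. Iterate (10) conditionally on the past, with $p'$ as the next $q$. Separately, iterate (11) with $q'$ as the next $q$. The logarithms telescope, so there are random probability vectors $q^+$ and $q^-$ with
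$$\mathbb E\log\sum_jQ_j^{1+\delta}(q^-_j)^{-\delta}e^{a_j+S_j}\le\mathbb E\Lambda^Q_1(a+G)\le\mathbb E\log\sum_jQ_j^{1-\delta}(q^+_j)^{\delta}e^{a_j+S_j}.$$
By Hölder's inequality, the left side is at least $\mathbb E\Lambda^Q_{1+\delta}(a+S)$, and the right side is at most $\mathbb E\Lambda^Q_{1-\delta}(a+S)$. ∎

For finite $M$ and uniform $Q$, it holds that $\max g-t\log M\le\Lambda^Q_t(g)\le\max g$. Hence
$$|\mathbb E\max(a+S)-\mathbb E\max(a+S')|\le120B\log M,\tag{12}$$
and the same bound holds with $G$ in place of $S'$.

The following lemma applies Lemma 1 with the marginal law of the model as the reference measure. This replaces $\log M$ by a mutual information and gains a relative entropy.

**Lemma 2.** *Let $S,S'$ be matched $B$-sums, let $a,a'$ be bounded, and let $\tau>0$. Let $P$ and $P'$ be the Gibbs measures proportional to $e^{(a+S)/\tau}Q$ and $e^{(a'+S')/\tau}Q$. Let $\bar P$ and $\bar P'$ be their means, and let $I=\mathbb ED(P\|\bar P)$. Then*
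$$\mathbb E\Lambda^Q_\tau(a+S)-\mathbb E\Lambda^Q_\tau(a'+S')\le\int(a-a')\,\mathrm d\bar P-\tau D(\bar P\|\bar P')+120BI.\tag{13}$$
*Moreover, $I\le\log M$. If $\mathbb Ee^{sS(\theta)}\le e^{\nu s^2/2}$ for all $s$ and $\theta$, then also $I\le2\nu/\tau^2$.*

*Proof:* The function $g=a'-\tau\log(\mathrm d\bar P'/\mathrm dQ)$ is bounded. By Jensen's inequality,
$$\mathbb E\Lambda^{\bar P}_\tau(g+S')=\mathbb E\Lambda^Q_\tau(a'+S')+\tau\,\mathbb E\log\int\frac{\mathrm d\bar P}{\mathrm d\bar P'}\,\mathrm dP'\le\mathbb E\Lambda^Q_\tau(a'+S').$$
By (1) and the identity $\mathbb ED(P\|Q)=I+D(\bar P\|Q)$,
$$\begin{aligned}\mathbb E\Lambda^{\bar P}_{\tau+120B}(g+S)&\ge\mathbb E\int(g+S)\,\mathrm dP-(\tau+120B)I\\&=\mathbb E\Lambda^Q_\tau(a+S)+\int(a'-a)\,\mathrm d\bar P+\tau D(\bar P\|\bar P')-120BI.\end{aligned}$$
Inequality (3) with reference measure $\bar P$ joins the two displays and proves (13).

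The bound $I\le\log M$ is standard. The last bound is of the type proved in [9], [10]. Let $\tilde Q\propto e^{a/\tau}Q$ and $H=\mathbb ED(P\|\tilde Q)\ge I$. Comparing $P$ with $\tilde Q$ in (1) gives $\tau H\le\mathbb E\int S\,\mathrm dP$. Formula (1) at $t=\tau/2$ and Jensen's inequality give $\mathbb E\int S\,\mathrm dP\le\tau H/2+\nu/\tau$. Hence $H\le2\nu/\tau^2$. ∎

## IV. Aggregation of Datasets

Throughout this section, let
$$\Delta=\sqrt{n_0}-\sqrt{n_1},\qquad\xi_i=\sqrt{n_i}\,(\mathsf L-\mathsf L_{\boldsymbol Z_i}).$$
The random functions $\xi_0$ and $\xi_1$ are matched $B$-sums with $B=1/\sqrt{n_1}$.

### A. Gibbs Algorithms Trained on a Single Source

The following theorem is the main result. It is a population counterpart of the Jeffreys divergence identity in [1].

**Theorem 1.** *Under square-root regularization, for every $P_Z$, $Q$, $\tau$, $n_1$ and $n_2$,*
$$\mathsf T_1-\mathsf T_0\ \ge\ \frac{\tau}{\Delta}\,J(\bar P_0,\bar P_1)-\frac{120\,(I_0+I_1)}{\Delta\sqrt{n_1}}.\tag{14}$$
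*More precisely, the quantity $\mathsf V=(\sqrt{n_0}\,\mathsf F_0-\sqrt{n_1}\,\mathsf F_1)/\Delta$ satisfies*
$$\Delta(\mathsf V-\mathsf T_0)\ge\tau D(\bar P_0\|\bar P_1)-120I_0/\sqrt{n_1},\tag{15}$$
$$\Delta(\mathsf T_1-\mathsf V)\ge\tau D(\bar P_1\|\bar P_0)-120I_1/\sqrt{n_1}.\tag{16}$$

*Proof:* By Definition 1, the measure $P_i$ is proportional to $e^{(\xi_i-\sqrt{n_i}\mathsf L)/\tau}Q$, and
$$\sqrt{n_i}\,\mathsf F_i=-\mathbb E\Lambda^Q_\tau(\xi_i-\sqrt{n_i}\,\mathsf L).$$
Lemma 2 with $(a,S)=(-\sqrt{n_0}\,\mathsf L,\xi_0)$ and $(a',S')=(-\sqrt{n_1}\,\mathsf L,\xi_1)$ gives (15). Exchanging the two pairs gives (16). Their sum is (14). ∎

Hoeffding's lemma allows $\nu=1/4$ in Lemma 2. Also, $\Delta\ge(1-2^{-1/2})\sqrt{n_0}$ when $n_2\ge n_1$. This gives the following corollary.

**Corollary 1.** *Under square-root regularization with $n_2\ge n_1$,*
$$\mathsf T_0-\mathsf T_1\le\frac{410\,(I_0+I_1)}{\sqrt{n_0n_1}}\le\frac{410\min\{2\log M,\ \tau^{-2}\}}{\sqrt{n_0n_1}}.$$

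Inequalities (15) and (16) also give a validation that uses no test data. Up to the information terms, $\mathsf V$ lies between $\mathsf T_0$ and $\mathsf T_1$. Let $\hat{\mathsf V}$ be the same expression computed from the observed optimal values of (2). McDiarmid's inequality gives $\mathbb P(|\hat{\mathsf V}-\mathsf V|>t)\le2e^{-t^2\Delta^2/2}$. A related differentiation of optimal values, under Gaussian estimation error, appears in [19].

### B. Empirical Risk Minimization

At $\tau=0$ the square-root condition holds automatically. The following theorem shows that ERM is almost monotone without any modification.

**Theorem 2.** *For every $P_Z$ and every ERM rule over $M<\infty$ models,*
$$\mathsf T_0-\mathsf T_1\le\frac{240\log M}{\Delta\sqrt{n_1}}.$$
*For the zero-one loss and a countable class of binary classifiers of VC dimension $d$, with $1\le d\le n_1$, every ERM rule satisfies*
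$$\mathsf T_0-\mathsf T_1\le\frac{C\,d\log(en_0/d)}{\Delta\sqrt{n_1}}.$$

*Proof:* Let $M<\infty$. Allow the model selected from $\boldsymbol Z_i$ to miss the minimum empirical risk by at most $\gamma_i$ in expectation. Put $\Gamma_i(u)=\mathbb E\max(\xi_i-u\mathsf L)$. Evaluating at the selected model gives
$$\Gamma_i(u)\ge\Gamma_i(\sqrt{n_i})+(\sqrt{n_i}-u)\mathsf T_i-\sqrt{n_i}\,\gamma_i.\tag{17}$$
Add the cases $(i,u)=(0,\sqrt{n_1})$ and $(i,u)=(1,\sqrt{n_0})$, and use (12) twice:
$$\Delta(\mathsf T_0-\mathsf T_1)\le\frac{240\log M}{\sqrt{n_1}}+\sqrt{n_0}\,\gamma_0+\sqrt{n_1}\,\gamma_1.\tag{18}$$
Taking $\gamma_0=\gamma_1=0$ proves the first claim.

For the second claim, let $r=d/n_0$. By Haussler's bound [20], the class contains an $r$-net for the probability of disagreement with at most $e(d+1)(2e/r)^d$ elements. Round every classifier to a nearest element of the net.

Let $U_i$ be the largest number of points of $\boldsymbol Z_i$ on which a classifier disagrees with its rounding. By Sauer's lemma, the disagreement sets have at most $(en_i/d)^{2d}$ traces on $\boldsymbol Z_i$. Symmetrization and the maximal inequality for Rademacher sums give
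$$\mathbb EU_i\le n_ir+4\sqrt{d\log(en_i/d)\,\mathbb EU_i}.$$
Hence $\mathbb EU_i\le18d\log(en_0/d)$. The rounded ERM rule satisfies (18) on the net with $\gamma_i=\mathbb EU_i/n_i$. Rounding changes each test error by at most $r\le d/(\Delta\sqrt{n_1})$, which completes the proof. ∎

### C. Sources with Different Label Noise

Let labels take values $\pm1$. Let $\ell(\theta,(x,y))=(1-yf(\theta,x))/2$ with $|f|\le1$, which includes the zero-one loss. The label of the $k$-th data point is flipped independently with probability $\eta_k$, and $\rho_k=1-2\eta_k$. The risk $\mathsf L$ is still measured on clean data.

For a fixed vector $w$ of unit Euclidean norm, let
$$P_w\propto\exp\Big(-\frac1\tau\sum_kw_k\ell(\cdot,Z_k)\Big)Q,\qquad m(w)=\sum_kw_k\rho_k.$$
When $\tau=0$ and $M<\infty$, let $P_w$ be any ERM rule for the weighted loss. The algorithm $\mathsf{GA}_i$ corresponds to weights $1/\sqrt{n_i}$ on $\boldsymbol Z_i$ and zero elsewhere.

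The following theorem shows that $m(w)$ approximately orders the distributions of the risk, and not only their means.

**Theorem 3.** *Let $w,w'$ be unit vectors with entries bounded in absolute value by $B$, and suppose that $\mu=m(w)-m(w')>0$. Let $\kappa=\min\{\log M,\tau^{-2}\}$. For every nondecreasing $1$-Lipschitz function $\phi$,*
$$\mathbb E\int\phi(\mathsf L)\,\mathrm dP_w\le\mathbb E\int\phi(\mathsf L)\,\mathrm dP_{w'}+\frac{720B\kappa}{\mu}+2e^{-\mu^2/18}.$$

*Proof:* Assume $\phi(0)=0$, so that $0\le\phi(\mathsf L)\le1$. Let $g=1-2\mathsf L$, write $Z_k=(X_k,Y_k)$ for the observed points, and put
$$\xi_w=\tfrac12\sum_kw_k\big(Y_kf(\cdot,X_k)-\rho_kg\big).$$
Up to an additive constant, minus the weighted loss equals $\xi_w-m(w)\mathsf L$.

The covariance of $\xi_w$ depends on $w$ only through a rank-one term, which can be filled in. With independent fair signs $\varepsilon_k$, define
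$$\zeta_w=\sum_kw_k\rho_k\varepsilon_k,\qquad S_w=\xi_w+\zeta_wg/2.$$
Then $S_w$ is a $B$-sum with covariance $\frac14\mathbb Ef(\theta,X)f(\theta',X)$, and so is $S_{w'}$. Both satisfy the condition in Lemma 2 with $\nu=1/2$. Write $\Lambda$ for $\Lambda^Q_\tau$, or for the maximum when $\tau=0$. Lemma 2 with $a=a'$, or (12), gives for every bounded $a$,
$$|\mathbb E\Lambda(a+S_w)-\mathbb E\Lambda(a+S_{w'})|\le120B\kappa.\tag{19}$$

For $0\le s\le\mu/3$, let $a_s=-(m(w')+\mu/3)\mathsf L-s\phi(\mathsf L)$. For $v\in\{w,w'\}$, let $\langle\cdot\rangle_{v,s}$ be the Gibbs average associated with $a_s+S_v$. At $\tau=0$ it denotes evaluation at a maximizer. Then
$$\mathbb E\Lambda(a_0+S_v)-\mathbb E\Lambda(a_{\mu/3}+S_v)=\int_0^{\mu/3}\mathbb E\langle\phi(\mathsf L)\rangle_{v,s}\,\mathrm ds.\tag{20}$$
Up to terms that do not depend on the model,
$$\xi_w-m(w)\mathsf L=(a_s+S_w)-\big[(2\mu/3-\zeta_w)\mathsf L-s\phi(\mathsf L)\big],$$
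$$a_s+S_{w'}=\big(\xi_{w'}-m(w')\mathsf L\big)-\big[(\mu/3+\zeta_{w'})\mathsf L+s\phi(\mathsf L)\big].$$
The brackets are strictly increasing functions of $\mathsf L$ when $\zeta_w<\mu/3$ and $\zeta_{w'}>-\mu/3$, respectively. By Hoeffding's inequality, each condition fails with probability at most $e^{-\mu^2/18}$.

Subtracting a strictly increasing function of $\mathsf L$ from the exponent cannot raise the average of $\phi(\mathsf L)$. For $\tau>0$ this is Chebyshev's association inequality. For $\tau=0$ it follows by adding the optimality inequalities of the two maximizers. Hence
$$\mathbb E\int\phi(\mathsf L)\,\mathrm dP_w\le\mathbb E\langle\phi(\mathsf L)\rangle_{w,s}+e^{-\mu^2/18},$$
$$\mathbb E\langle\phi(\mathsf L)\rangle_{w',s}\le\mathbb E\int\phi(\mathsf L)\,\mathrm dP_{w'}+e^{-\mu^2/18}.$$
By (19), the integrals in (20) for $w$ and $w'$ differ by at most $240B\kappa$. Averaging over $s$ completes the proof. ∎

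For two sources with parameters $\rho_1$ and $\rho_2$, the values of $m$ for $\mathsf{GA}_1$, $\mathsf{GA}_2$ and $\mathsf{GA}_0$ are
$$\rho_1\sqrt{n_1},\qquad\rho_2\sqrt{n_2},\qquad\frac{n_1\rho_1+n_2\rho_2}{\sqrt{n_0}}.$$
The largest possible value is $\sqrt{n_1\rho_1^2+n_2\rho_2^2}$. It is attained by weighting each point in proportion to the parameter of its source.

Suppose that $n_1=n_2=n$, the first source is clean, and the second has a fixed flip probability $\eta$. If $\eta<1-1/\sqrt2\approx0.293$, then $\mathsf{GA}_0$ is at least as good as $\mathsf{GA}_1$. If $\eta$ exceeds this value, the reverse holds. Both statements hold up to $O_\eta(\kappa/n)$ and an exponentially small term. The threshold is the same for every set of models, reference measure, parameter $\tau$ and clean distribution, and it applies to ERM.

### D. Aggregation of Small Datasets

When $n_2\ll n_1$, the error terms in Theorems 1 and 2 decay only as $1/n_2$. The following theorem covers every $n_2\ge1$. Let $\mathsf T(n)$ denote the expected test error with $n$ clean points.

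**Theorem 4.** *(a) For every $Q$, the GA with regularization factor $\tau/\sqrt n$ satisfies $\mathsf T(n+1)\le\mathsf T(n)+C(\tau\sqrt n)^{-5}$. Hence $\mathsf T_0\le\mathsf T_1+C\tau^{-5}n_1^{-3/2}$.*

*(b) For $M<\infty$, there is a nonincreasing function $\mathsf T_*$ such that every ERM rule satisfies, for all $n$,*
$$|\mathsf T(n)-\mathsf T_*(\sqrt n)|\le C(\log M)^{5/4}n^{-3/4}.$$

*Proof of (a):* Let $\beta=1/(\tau\sqrt n)$. The claim is trivial unless $\beta\le1$. Let $X_k=\mathsf L-\ell(\cdot,Z_k)$. For $t\in[0,1]$, consider the Gibbs measure with exponent $x\sum_{k\le n}X_k+yX_{n+1}-u\mathsf L$, where
$$y=\frac{t}{\tau\sqrt{n+1}},\qquad x=\sqrt{\frac{\tau^{-2}-y^2}{n}},\qquad u=\frac{(1-t)\sqrt n+t\sqrt{n+1}}{\tau}.$$
This path joins the two GAs. With covariances taken under the Gibbs measure and $v=\mathbb E\operatorname{Var}(\mathsf L)$, the derivative of the expected risk in $t$ is
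$$nx'\,\mathbb E\operatorname{Cov}(\mathsf L,X_1)+y'\,\mathbb E\operatorname{Cov}(\mathsf L,X_{n+1})-u'v.$$

Let $X'$ be a copy of $X_1$ independent of the data. Let $\chi$ be the expected third joint cumulant of $(\mathsf L,X',X')$. Any fourth joint cumulant of $\mathsf L$ with three functions bounded by one is at most $C\sqrt{\operatorname{Var}(\mathsf L)}$ in absolute value. Changing one weight by at most one changes this variance by at most a constant factor.

Expand $\operatorname{Cov}(\mathsf L,X_1)$ in the weight of $X_1$ around zero. At weight zero the Gibbs measure is independent of $X_1$. So the constant term has mean zero, and $X_1$ can be replaced by $X'$ in the mean of the linear term. Restoring the weight in that term gives
$$\mathbb E\operatorname{Cov}(\mathsf L,X_1)=x\chi+O(x^2\sqrt v).$$
In the same way, $\mathbb E\operatorname{Cov}(\mathsf L,X_{n+1})=y\chi+O(y^2\sqrt v)$.

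Since $nxx'=-yy'$, the terms in $\chi$ cancel. Moreover, $x,y,y'\le\beta$ and $u'\ge\beta/3$. The derivative is therefore at most $C\beta^3\sqrt v-\beta v/3\le\frac34C^2\beta^5$. Integrating over $t$ and summing over $n$ proves both claims.

*Proof of (b):* Let $K=\log M$ and $e_j=\mathsf L(j)-\min\mathsf L$. Let $G$ be Gaussian with the covariance of $\xi_1$, written as a linear image of a standard Gaussian vector $N$. Let $\pi_j(u)$ be the probability that $j$ is the smallest maximizer of $G-u\mathsf L$, and put $\mathsf T_*(u)=\sum_j\mathsf L(j)\pi_j(u)$. Then $-\mathsf T_*$ is a subgradient of the convex function $u\mapsto\mathbb E\max(G-u\mathsf L)$, so $\mathsf T_*$ is nonincreasing.

There are convex sets $\mathcal C_j$ with $\pi_j(u)=\mathbb P(N\in u\mathcal C_j)$. Discard those of measure zero. Let $b$ and $\Sigma$ be the mean and covariance of $N$ conditioned on $u\mathcal C_j$. Differentiation gives
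$$-u\pi_j'/\pi_j=|b|^2+\operatorname{tr}(\Sigma-\mathrm{Id}).$$
Conditioning a standard Gaussian vector on a convex set gives $\Sigma\preceq\mathrm{Id}$ [21]. Jensen's inequality applied to $e^{\langle b,N\rangle}$ gives $|b|^2\le2\log(1/\pi_j)$. Comparison with a best model gives $\pi_j\le e^{-u^2e_j^2/2}$. Consequently,
$$-\mathsf T_*'(u)=-\sum_je_j\pi_j'\le\frac{2\sqrt2}{u^2}\sum_j\pi_j\log^{3/2}\frac1{\pi_j}\le\frac{CK^{3/2}}{u^2}.\tag{21}$$
The last step holds because the indices with $\log(1/\pi_j)>K+x$ have total mass at most $e^{-x}$.

By (17) and the Gaussian form of (12), for $0<h\le\sqrt n/2$,
$$\mathsf T_*(\sqrt n+h)-\frac{240K}{h\sqrt n}\le\mathsf T(n)\le\mathsf T_*(\sqrt n-h)+\frac{240K}{h\sqrt n}.$$
Choosing $h=\frac13(n/K)^{1/4}$ and using (21) completes the proof. ∎

## V. Converse Results

### A. Other Regularization Rules

The following theorem shows that the square-root scaling is necessary. It covers proportional regularization, for which $\varrho=r^{-1/2}$, and an unchanged regularization factor, for which $\varrho=r^{1/2}$.

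**Theorem 5.** *Fix an integer $r\ge2$ and a positive $\varrho\ne1$. Let $n_1\to\infty$, with $n_0=rn_1$, $\lambda_1\sqrt{n_1}\to\tau\in[0,\infty)$ and $\lambda_0=\varrho\lambda_1/\sqrt r$. There is a sequence of classification problems and reference measures with $M=2$ such that $\sqrt{n_1}\,(\mathsf T_0-\mathsf T_1)$ has a positive limit.*

*Proof:* Take the two constant classifiers, with the label bias chosen so that their risks differ by $\delta/\sqrt{n_1}$. Let the log-odds of the worse one under $Q$ be $v/(\lambda_1\sqrt{n_1})$. Let $U$ be standard logistic, and let $N$ be an independent standard Gaussian variable. By the central limit theorem, the probabilities that $\mathsf{GA}_1$ and $\mathsf{GA}_0$ select the worse model tend respectively to
$$\mathbb P(\tau U+N+\delta<v),\qquad\mathbb P\big(\tau U+(N+\delta\sqrt r)/\varrho<v\big).$$
At $\delta=0$ these are the distribution functions of two continuous symmetric laws with different variances. Hence the second exceeds the first at some $v$. By continuity this persists for some $\delta>0$. ∎

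### B. Optimality of the Error Term

The next two constructions specify the loss directly. Any $[0,1]$-valued function is the absolute loss of a predictor against the label $0$.

**Theorem 6.** *For all integers $1\le K\le n_1\le n_2$, there is a problem with $M=2^K$ on which every ERM rule satisfies*
$$\mathsf T_0-\mathsf T_1\ge cK/\sqrt{n_0n_1}.$$
*The same holds for the GAs with uniform $Q$, square-root regularization and sufficiently small $\tau$.*

*Proof:* Let $A_1,\dots,A_K$ be disjoint events of probability $p=1/(200n_1)$. Put $\sigma^2=n_0p(1-p)$ and $u=p+\sigma/(10n_0)\le2p$. For $\theta\in\{0,1\}^K$, let
$$\ell(\theta,z)=\tfrac12+\tfrac12\sum_k\theta_k\big(u-\mathbf 1_{z\in A_k}\big).$$
ERM sets $\theta_k=1$ if the count $N_k$ of $A_k$ exceeds $n_iu$, and $\theta_k=0$ if the count is smaller. Each coordinate equal to one adds $\sigma/(20n_0)\ge c/\sqrt{n_0n_1}$ to the risk. It therefore suffices to show that aggregation raises $\mathbb P(\theta_k=1)$ by a constant.

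On $\boldsymbol Z_1$, this probability is $q=1-(1-p)^{n_1}\le1/200$. If $n_0p<1/2$, then $n_0u<1$, and the probability on $\boldsymbol Z_0$ is $1-(1-p)^{n_0}\ge q+q(1-q)\ge q+1/400$.

If $n_0p\ge1/2$, then $Y=(N_k-n_0p)/\sigma$ satisfies $\mathbb EY^4\le3+\sigma^{-2}\le6$. Hölder's inequality gives $\mathbb EY_+\ge1/(2\sqrt6)>1/5$. Since $\mathbb EY_+\le1/10+\mathbb P(Y>1/10)^{1/2}$, the probability on $\boldsymbol Z_0$ is at least $1/100$.

Finally, as $\tau\to0$ the GAs converge to ERM with uniform tie-breaking. ∎

Thus, for $n_2\ge n_1\ge\log_2M$, the largest possible increase in the expected test error of ERM is of exact order $\log M/\sqrt{n_0n_1}$.

### C. Failure for Small Datasets

The following theorem shows that the bound $O(\log M/n)$ cannot be extended to all $n_2$.

**Theorem 7.** *For every sufficiently large integer $K$, every $n_2\ge K$ and $n_0=2Kn_2$, there is a problem with $\log M\le3K$ on which every ERM rule satisfies*
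$$\mathsf T_0-\mathsf T_1\ge cK^{3/2}/n_0.$$

*Proof:* A data point determines disjoint events $A_1,\dots,A_K$ of probability $p=1/(2n_2)$. It also carries $2^K$ independent fair signs $\varepsilon_j$. Put $x_k=\mathbf 1_{A_k}-p$ and $\omega=1/(2n_0)$.

The loss is $1/2$ minus one sixteenth of a score. A *good* model $s\in\{\pm1\}^K$ has score $2\sum_ks_kx_k$. A *bad* model $(s,s',j)$ has score
$$\sum_k\big[s_k(x_k+\omega)+s'_k(x_k-\omega)\big]+\eta\varepsilon_j-\delta,$$
where $\eta,\delta\in(0,1]$ are chosen below. Good models have mean score zero. Bad models have mean score within $K/n_0$ of $-\delta$.

On $n$ points, let $N_k$ be the count of $A_k$, and let $R_n$ be the largest of the $2^K$ sums of signs. The best bad total score minus the best good total score is
$$2\sum_k\big(n\omega-|N_k-np|\big)_++\eta R_n-n\delta.\tag{22}$$
Since $n_1p=K-1/2$, the first term vanishes on $\boldsymbol Z_1$. Since $n_0p=K$, it equals $H=\#\{k:N_k=K\}$ on $\boldsymbol Z_0$.

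Stirling's formula gives $\mathbb P(N_k=K)\asymp K^{-1/2}$, and $\mathbb P(N_k=N_l=K)\le C/K$ for $k\ne l$. By the Paley–Zygmund inequality, $\mathbb P(H\ge\alpha\sqrt K)\ge\alpha$ for an absolute constant $\alpha>0$.

For large $n_1$, a sum of $n_1$ fair signs is at least $x\sqrt{n_1}$ with probability $\asymp e^{-x^2/2}/x$, uniformly for $1\le x\le2n_1^{1/4}$. As $n_1\ge K^2$, this range contains the solution $x\asymp\sqrt K$ of $2^Ke^{-x^2/2}=x$. Moving $x$ by a large constant over $\sqrt K$ changes the tail probability by a large factor. Hence there is a number $R\asymp\sqrt{Kn_0}$ such that, with probability at least $1-\alpha/10$,
$$R-C\sqrt{n_2}\le R_{n_1}<R.$$
Chebyshev's inequality, applied to the leading sum, also gives $R_{n_0}\ge R_{n_1}-C\sqrt{n_2}$ with probability at least $1-\alpha/10$.

Choose $\eta=\gamma\sqrt{K/n_2}$ and $\delta=\eta R/n_1$, where $\gamma$ is a small absolute constant. Then $\delta\asymp\gamma K^{3/2}/n_0$ and $n_2\delta\le C\gamma\sqrt K$.

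On $\boldsymbol Z_1$, expression (22) is negative with probability at least $1-\alpha/10$. On $\boldsymbol Z_0$, with probability at least $4\alpha/5$, it is at least $\alpha\sqrt K-C\gamma\sqrt K>0$. For large $K$, every bad model has excess risk between $\delta/32$ and $3\delta/32$. Therefore
$$\mathsf T_0-\mathsf T_1\ge\Big(\frac{4\alpha}5-\frac{3\alpha}{10}\Big)\frac{\delta}{32}\ge\frac{cK^{3/2}}{n_0}.\qquad∎$$

With $n_2=K$, the increase in Theorem 7 is of order $\sqrt{\log M/n_0}$, the full minimax rate, and $\log M\asymp\sqrt{n_0}$. By Theorem 4(b), no increase of that order is possible when $\log M=o(n_1^{1/3})$. The exact worst case for $n_2\ll n_1$ is not determined here.
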